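# The worst-case false discovery rate of LinDA when the mode is biased

Claude

*Autonomous unpublished manuscript*

## Abstract

LinDA removes compositional bias by subtracting the mode of the estimated regression coefficients. Its false discovery rate (FDR) guarantee assumes that the differential taxa do not move this mode, which fails for weak effects with a common direction. We study LinDA without that assumption, in its Gaussian model with independent taxa and an arbitrary effect distribution. Suppose that a proportion $\gamma\le1/3$ of the taxa is differential and that the error variances differ by at most a factor of three. As the numbers of taxa and samples grow, the worst-case FDR at level $q$ converges to
$$q(1-\gamma)\cosh(\gamma\theta),\qquad\text{where}\quad(1-\gamma)\cosh(\gamma\theta)+\gamma\cosh\{(1-\gamma)\theta\}=1/q.$$
For $q=0.05$, this stays below $q$ up to $\gamma\approx0.041$ and is about $0.079$ at $\gamma=0.2$. For any bounded variance ratio, a small enough fixed $\gamma$ gives FDR control as the number of taxa grows. Without a bound on the ratio, the FDR can approach one under arbitrarily sparse signals.

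## 1 Background

Sequencing measures relative abundances, so the effects of a covariate on $m$ taxa can be estimated only up to a common shift. ANCOM-BC [1] and LinDA [2] estimate this shift and remove it. LinDA uses the kernel mode of the regression coefficients and then applies the Benjamini–Hochberg (BH) procedure [3] to two-sided t-tests.

Zhou et al. [2, Theorem 1] proved asymptotic FDR control for LinDA. Their Condition (vi) requires the density of signal plus noise to have its mode exactly at zero. Sparsity does not imply this. If all nonzero effects are positive, that density has a positive derivative at zero, and the authors illustrate the resulting displacement for weak signals. The displacement does not disappear as $m$ grows. Moreover, a fixed displacement inflates small null p-value probabilities by an unbounded factor. We therefore ask: *how large can the FDR of LinDA be when the effects are allowed to move the mode?*

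The closest earlier work concerns empirical null distributions. Efron [4] bounded the displacement of the mode in a Gaussian mixture that is mostly null. Roquain and Verzelen [5] considered an unknown Gaussian null with arbitrary alternatives. They showed that the oracle BH procedure can be mimicked when the number of alternatives is much smaller than $m/\log m$, and cannot be when it is much larger. A vanishing proportion of alternatives is also needed when the variance is known. Carpentier et al. [6] obtained FDR control with an estimated null when all effects have a known sign. Kotekal and Gao [7] showed that, for a fixed proportion of arbitrary effects, the minimax error for the null location has order $(\log m)^{-1/2}$. Since BH thresholds can have order $(\log m)^{1/2}$, no estimator makes this error uniformly negligible.

Another line of work studies BH when a random common factor shifts the null statistics [8, 9, 10]. Sun [10] notes that two-sided p-values do not respond to a common shift at first order, and that false and total discoveries tend to move together. In our problem the shift is systematic and is created by the signals themselves.

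In this paper, we show that effects which move the mode must also produce discoveries, and we quantify this by a sharp inequality. It yields three results in the Gaussian model of [2]. (i) For any bounded variance ratio, FDR control holds asymptotically below a fixed signal density, uniformly over the effect distribution, although the mode is inconsistent. (ii) For signal density at most $1/3$ and variance ratio at most three, we obtain the exact limiting worst-case FDR. (iii) Some bound on the variance ratio is necessary. To our knowledge, the exact worst-case FDR at a fixed signal density was not previously known for BH centered at either the mode or the median.

## 2 Results

Let $\gamma$ be the signal density, and let $\kappa$ bound the ratio of the largest to the smallest error standard deviation. We treat LinDA and its variant with the median in place of the mode. Set
$$\tau=\max(1,\kappa/\sqrt3)\ \text{ for the mode},\qquad\tau=\kappa\ \text{ for the median}.$$
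For $q,\gamma\in(0,1)$, let $\theta>0$ be the unique root of
$$(1-\gamma)\cosh(\tau\gamma\theta)+\gamma\cosh\{(1-\gamma)\theta\}=1/q,\tag{1}$$
and define
$$\Psi_\tau(q,\gamma)=q(1-\gamma)\cosh(\tau\gamma\theta),\qquad\Psi_\tau(q,0)=q.\tag{2}$$
The statements below hold under the conditions in Section 5.

**Worst-case FDR.** If $\gamma\le1/(1+2\tau)$, the FDR is at most $\Psi_\tau(q,\gamma)+o(1)$ as $m\to\infty$, uniformly over the effects. When $\tau=1$, the bound is asymptotically exact (Theorem 1). BH with known shift has FDR $q(1-\gamma)$, so the worst-case cost of using the mode is then the factor $\cosh(\gamma\theta)$.

**Table 1.** The limiting worst-case FDR $\Psi_1(q,\gamma)$ and the density $\gamma^*(q)$ at which it crosses $q$. Entries are rounded numerical solutions of (1) and (2).

| $q$ | $\gamma=0.02$ | $0.05$ | $0.1$ | $0.2$ | $1/3$ | $\gamma^*(q)$ |
|---|---|---|---|---|---|---|
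| 0.01 | 0.00997 | 0.0104 | 0.0124 | 0.0231 | 0.0785 | 0.024 |
| 0.05 | 0.0496 | 0.0504 | 0.0551 | 0.0791 | 0.168 | 0.041 |
| 0.10 | 0.0989 | 0.0996 | 0.105 | 0.135 | 0.231 | 0.056 |

The densities $0.05$ and $0.2$ are the sparse and dense settings simulated in [2]. The formula also gives a correction. For $\tau=1$, running LinDA at level $0.0275$ keeps the asymptotic FDR below $0.05$ for every effect distribution with $\gamma\le0.2$.

**Least favorable effects.** The worst case for $\tau=1$ is approached by equal, very weak effects. If their standardized size is $\epsilon$, the mode is near $\gamma\epsilon$ and the BH threshold is near $\theta/\epsilon$. The bias tends to zero, but its product with the threshold does not. The same effects force a worst-case FDR of at least $\Psi_1$ on a broad class of robust centers (Theorem 2).

**Unequal variances.** For every $q$ and $\kappa$, we have $\Psi_\tau(q,\gamma)\le q$ when $\gamma$ is small enough (Corollary 1). The bound remains informative beyond that range. For example, the mode with $\kappa=5$ and $q=\gamma=0.05$ has asymptotic FDR below $0.074$. However, when $\kappa$ exceeds $1/\gamma$ by a logarithmic factor, the limiting FDR can tend to one as $\gamma\to0$ (Theorem 3).

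## 3 Discussion

Bounding the bias and the BH threshold separately cannot give these results, because the threshold has no bound uniform in $m$. The two quantities are linked. A substantial bias requires substantial effects, and those effects lower the threshold. Under strong heteroscedasticity the link breaks: noisy taxa can move the mode by many standard errors of a few precise taxa.

Our results have several limitations. They concern the Gaussian linear model and do not cover zero handling, dependent taxa, or dependence between effects and variances. The mode is the global maximizer of a kernel estimate with a nonrandom bandwidth. We do not claim that the bound is sharp for $\tau>1$, and we prove no upper bound for $\gamma>1/(1+2\tau)$. Finally, our extremal examples involve very weak effects or very rare precise taxa. Their limits may be approached only for very large $m$.

## 4 Conclusions

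In LinDA's Gaussian model with a bounded variance ratio, an explicit sparsity condition can replace the assumption that the mode is at zero. For variance ratio at most three and signal density at most $1/3$, this condition is also necessary for uniform asymptotic FDR control.

## 5 Methods

### 5.1 Setup

We use $C$ and $c$ for positive constants whose values may change. As in [2], the centered log-ratio data for taxa $i=1,\dots,m$ and samples $s=1,\dots,n$ follow
$$W_{is}=u_s(\alpha_i-\bar\alpha)+(1,\mathbf c_s^\top)(\boldsymbol\beta_i-\bar{\boldsymbol\beta})+\varepsilon_{is}-\bar\varepsilon_s,$$
where $\mathbf c_s\in\mathbb R^d$ and bars denote averages over taxa. The $i$th null hypothesis is $\alpha_i=0$. Put $\mathbf z_s=(u_s,1,\mathbf c_s^\top)^\top$ and $\nu=n-d-2$. Let $\hat\rho$ be the $(1,1)$ entry of $(n^{-1}\sum_s\mathbf z_s\mathbf z_s^\top)^{-1}$.

### 5.2 Bias correction and testing procedure

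Regressing $W_{is}$ on $\mathbf z_s$ gives the coefficient $\tilde\alpha_i$ of $u_s$ and the residual mean square $\hat\sigma_i^2$. LinDA takes the center $\hat M$ to be the maximizer of
$$x\mapsto\sum_{i=1}^mK\{(x-\sqrt n\tilde\alpha_i)/h\}.$$
We take the smallest maximizer in case of ties. The median variant uses the median of the $\sqrt n\tilde\alpha_i$. Set
$$T_i=\frac{\sqrt n\tilde\alpha_i-\hat M}{\sqrt{\hat\rho\hat\sigma_i^2}},\qquad\hat p_i=P_\nu(|T_i|),$$
where $P_\nu$ is the two-sided tail function of the t distribution with $\nu$ degrees of freedom. BH at level $q$ rejects the hypotheses with $\hat p_i\le qR/m$, where
$$R=\max\{r\ge0:\#\{i:\hat p_i\le qr/m\}\ge r\}.$$
It makes exactly $R$ rejections. If $V$ of them are false, then $\mathrm{FDR}=\mathbb E\{V/(R\vee1)\}$.

### 5.3 Asymptotic FDR

Fix $q\in(0,1)$, $d$, $C_0\ge1$ and $0<C_1\le C_2$, and put $\kappa=C_2/C_1$. We assume the following.

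(a) The design is nonrandom and has full rank, $\nu\ge3$, and $C_0^{-1}\le\hat\rho\le C_0$.

(b) The $\sigma_i$ are i.i.d. in $[C_1,C_2]$, and the $\varepsilon_{is}/\sigma_i$ are i.i.d. $N(0,1)$.

(c) The $\alpha_i$ are i.i.d. with $\mathbb P(\alpha_i\ne0)=\gamma$.

(d) All $\alpha_i$, $\sigma_i$ and $\varepsilon_{is}/\sigma_i$ are mutually independent.

(e) For the mode, $K$ is a continuous even probability density with finite variance and integrable Fourier transform. The bandwidths $h=h_m$ form a fixed sequence with $h^2\log m\to0$ and $(\log m)^2/(mh^2)\to0$.

Let $\mathrm{FDR}^*_{m,n}(\gamma)$ be the supremum of the FDR over all designs and distributions satisfying (a)–(d).

**Theorem 1.** *Under (a)–(e), for the mode or the median, there is a sequence $\eta_m\to0$ such that*
$$\mathrm{FDR}^*_{m,n}(\gamma)\le\Psi_\tau(q,\gamma)+\eta_m$$
*for all $n\ge d+5$ and $0\le\gamma\le1/(1+2\tau)$. If $\tau=1$ and $0<\gamma\le1/3$, then*
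$$\lim_{m,n\to\infty}\mathrm{FDR}^*_{m,n}(\gamma)=\Psi_1(q,\gamma).$$

Conditions (b)–(d) correspond to Conditions (ii)–(v) of [2]. Their random designs are covered by conditioning when $n\to\infty$. Condition (e) slightly strengthens their kernel conditions, and it allows the Gaussian kernel with $h=m^{-1/5}$. The upper bound needs neither their mode condition (vi), their growth condition (ix), nor their threshold condition (x). It allows $n$ to stay fixed and the effects to depend on $m$ and $n$.

**Corollary 1.** *For $0<\gamma\le1/(1+2\tau)$, we have $\Psi_\tau(q,\gamma)\le q$ if and only if*
$$1+\gamma\cosh\left(\frac{1-\gamma}{\tau\gamma}\operatorname{arcosh}\frac1{1-\gamma}\right)\ge\frac1q.\tag{3}$$
*For fixed $q$ and $\tau$, this holds for all small enough $\gamma$. The function $\max\{q,\Psi_1(q,\gamma)\}$ is nondecreasing in $\gamma\in(0,1/3]$. For $\tau=1$ and $q<6/13$, condition (3) is equivalent to $\gamma\le\gamma^*(q)$ for some $\gamma^*(q)\in(0,1/3)$, and $\gamma^*(q)\sim2/\log^2(1/q)$ as $q\to0$.*

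The next result concerns other centers. Call a location-scale equivariant statistic *regular* if it has two properties. First, on i.i.d. samples from any finite mixture $P$ of unit-variance normal laws, it converges in probability to a constant $\mathcal T(P)$. Second, $|\mathcal T(P)|\le C\|P-N(0,1)\|_{\mathrm{TV}}$ whenever this distance is small enough. Trimmed means and the Hodges–Lehmann estimator are examples.

**Theorem 2.** *If $\hat M$ is any regular statistic of the $\sqrt n\tilde\alpha_i$, then for every $\gamma\in(0,1)$,*
$$\liminf_{m,n\to\infty}\mathrm{FDR}^*_{m,n}(\gamma)\ge\Psi_1(q,\gamma).$$

Thus, for $\kappa^2\le3$ and $\gamma\le1/3$, no regular center has a smaller limiting worst-case FDR than the mode.

**Theorem 3.** *Assume (a)–(e), use the mode or the median, and let $\kappa$ depend on $\gamma$.*

*(i) If $\kappa\gamma\log(1/\gamma)\to0$ as $\gamma\to0$, then*
$$\limsup_{\gamma\to0}\ \limsup_{m,n\to\infty}\mathrm{FDR}^*_{m,n}(\gamma)\le q.$$

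*(ii) If $\kappa=8\gamma^{-1}\sqrt{\log(1/\gamma)}$, there are two-point distributions for $\alpha_i$ and $\sigma_i$ such that*
$$\lim_{\gamma\to0}\ \lim_{m,n\to\infty}\mathrm{FDR}=1.$$

## Supplementary notes: technical details

We first reduce the problem to a sequence model. Put
$$\mu_i=\frac{\sqrt n\alpha_i}{C_2\sqrt{\hat\rho}},\qquad w_i=\frac{C_2}{\sigma_i}\in[1,\kappa].$$
Regressing $(\varepsilon_{is})_s$ on the design gives a coefficient $\sigma_i\sqrt{\hat\rho/n}\,Z_i$ for $u_s$ and a residual vector $\mathbf e_i$. Let
$$X_i=\mu_i+Z_i/w_i,\qquad S_i=\|\mathbf e_i\|/(C_2\sqrt\nu).$$
The variables $\mu_i$, $w_i$, $Z_i\sim N(0,1)$ and $\nu(w_iS_i)^2\sim\chi^2_\nu$ are independent, and the taxa are i.i.d. We drop the index for a generic taxon.

We have $\sqrt n\tilde\alpha_i=C_2\sqrt{\hat\rho}(X_i-\bar X)$, and the observed residual vector is $\mathbf e_i-\bar{\mathbf e}$. By equivariance and the triangle inequality,
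$$T_i=\frac{X_i-\hat b}{\hat S_i},\qquad\max_i|\hat S_i-S_i|\le\Delta:=\frac{\|\bar{\mathbf e}\|}{C_2\sqrt\nu},\qquad\mathbb E\Delta^2\le\frac1m.\tag{S1}$$
Here $\hat S_i=\hat\sigma_i/C_2$, and $\hat b$ is the center computed from the $X_i$. For the mode, the bandwidth becomes $h/(C_2\sqrt{\hat\rho})$.

Let $f$ be the density of $X$, and let $b$ be its mode or median, as appropriate. Put $k=(1-\gamma)/\gamma$, so that $\gamma\le1/(1+2\tau)$ means $k\ge2\tau$. Write $\phi$, $\Phi$ and $\bar\Phi$ for the standard normal density, distribution function and upper tail. For $t>0$, define
$$Q_t(y)=\mathbb P(|Z+y|\ge t),\qquad L_t(y)=\frac{Q_t(y)}{Q_t(0)},\qquad A_t(y)=\operatorname{arcosh}L_t(y).$$
These functions are even and increase with $|y|$. Finally, let $g(y)=e^{-y^2/2}$ and $D(y)=\int_0^yg$.

We state five lemmas and then give the proofs. Lemma S3 is the main inequality.

**Lemma S1.** *For $y\ne0$, $L_t(y)$ increases strictly from $1$ to $\infty$ as $t$ runs over $(0,\infty)$. Moreover,*
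$$g(y)\cosh(ty)\le L_t(y)\le\cosh\big(y\sqrt{1+t^2}\big).\tag{S2}$$
*On $y>0$, the ratio $A_t(y)/y$ is nonincreasing and the ratio $A_t(y)/D(y)$ is nondecreasing.*

**Lemma S2.** *Let $\gamma\le1/(1+2\tau)$. In the case of the mode, $f$ has a unique global maximizer $b$, with $|b|<1/(3\tau)$ and*
$$f(b)-f(y)\ge c\min\{(y-b)^2,1\}\quad\text{for all }y,\tag{S3}$$
*where $c$ depends only on $\tau$. For both centers, $\hat b-b=o_{\mathbb P}\{(\log m)^{-1/2}\}$ uniformly over these models.*

**Lemma S3.** *Let $0<\gamma\le1/(1+2\tau)$. For every $t>0$ and every fixed $a\in[1,\kappa]$,*
$$\mathbb E[L_t\{a(\mu-b)\}\mid\mu\ne0]\ge\cosh\{(k/\tau)A_t(ab)\}.$$

**Lemma S4.** *Let $\gamma\le1/(1+2\tau)$ and $\Psi=\Psi_\tau(q,\gamma)$. Define*
$$p_i=P_\nu(|X_i-b|/S_i),\qquad F(u)=\mathbb P(p_i\le u),\qquad F_0(u)=\mathbb P(p_i\le u,\ \mu_i=0).$$
*Then $F(u)/u$ is nonincreasing and at least $1$. For some $\lambda\in[0,1]$,*
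$$F_0(u)\le\lambda F(u)+(\Psi-\lambda)u/q\quad\text{for all }u\in(0,1).\tag{S4}$$
*BH applied to $p_1,\dots,p_m$ has FDR at most $\Psi$ for every $m$.*

**Lemma S5.** *Fix the law of $(\mu,w)$, with $0<\gamma<1$, and let $m,n\to\infty$. Suppose that the center $\hat b$ in (S1) converges in probability to a constant $b$. Then*
$$\mathrm{FDR}\to q(1-\gamma)\,\mathbb EL_{t^*}(wb),$$
*where $t^*$ is the unique root of $\mathbb EL_t\{w(\mu-b)\}=1/q$.*

### Proof of Lemma S1

A change of measure gives
$$L_t(y)=g(y)\,\mathbb E\{\cosh(yZ)\mid|Z|\ge t\}.$$
This proves the first assertion and the lower bound in (S2).

Fix $t$, drop it from the notation, and take $y>0$. Differentiation gives
$$L'(y)=\zeta g(y)\sinh(ty),\qquad\zeta=\phi(t)/\bar\Phi(t)\le t+1/t,$$
where the last inequality is the standard Mills ratio bound. Put $t_1=\sqrt{1+t^2}$. Since $\sinh(ty)/t$ increases in $t$, we get $L'(y)\le t_1\sinh(t_1y)$. Integration proves the upper bound in (S2), that is, $A\le t_1y$.

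Consider
$$\omega(z)=z\coth z=1+\sum_{j\ge1}\frac{2z^2}{z^2+\pi^2j^2}.$$
For $z>0$, the series gives $\omega\ge1$ and $0\le\omega'(z)\le2z/3$. We also have $\omega'\le1$, since this is equivalent to $1-e^{-2z}\le2z$. Hence $\omega'(z)\le\min(z,1)\le2\tanh z$. We claim that
$$\omega(ty)-y^2\le\omega(A)\le\omega(ty)+y^2/3.\tag{S5}$$
The upper bound follows from $A\le t_1y$ and $\omega'(z)\le2z/3$. The lower bound is clear if $A\ge ty$. Otherwise, (S2) gives
$$\omega(ty)-\omega(A)\le2\log\{\cosh(ty)/\cosh A\}\le y^2.$$

Since $L'=A'\sinh A$, we have $(A\sinh A)'=L'\{1+\omega(A)\}$. Therefore
$$(A\sinh A-yL')'=L'\{\omega(A)-\omega(ty)+y^2\}\ge0.$$
The differentiated function vanishes at zero, so $A\ge yA'$. Thus $A/y$ is nonincreasing.

For the last assertion, we use the standard expansion
$$H(y):=\frac{D(y)}{yg(y)}=\sum_{j\ge0}\frac{y^{2j}}{(2j+1)!!}\ge1+\frac{y^2}3.\tag{S6}$$
By (S5), (S6) and $\omega\ge1$,
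$$\{\zeta\sinh(ty)D(y)-A\sinh A\}'=L'\{\omega(ty)H(y)-\omega(A)\}\ge0.$$
Again the differentiated function vanishes at zero. Hence $L'D/g\ge A\sinh A$, which says that $A'/A\ge D'/D$. ∎

### Proof of Lemma S2

Consider the mode. Write $\sqrt{2\pi}f(y)=(1-\gamma)\mathbb E\{wf_w(wy)\}$, where for fixed $a$,
$$f_a(z)=g(z)+k^{-1}\mathbb E\{g(z-a\mu)\mid\mu\ne0\}.$$
The second term is omitted if $\gamma=0$. Put $y_0=1/(3\tau)$. For $a\in[1,\kappa]$, we have $y_0\le ay_0\le1/\sqrt3$.

We use $k^{-1}\le1/(2\tau)$, $|g'|\le e^{-1/2}$, $g''\le2e^{-3/2}$, and the unimodality of $zg(z)$ on $z>0$. They give
$$\begin{aligned}
f_a''(z)&\le-\tfrac23e^{-1/6}+e^{-3/2}<-\tfrac13&&\text{for }|z|\le1/\sqrt3,\\
f_a'(z)&\le-\min\Big(\frac{e^{-1/18}}{3\tau},\sqrt3e^{-3/2}\Big)+\frac{e^{-1/2}}{2\tau}<-\frac{0.01}\tau&&\text{for }y_0\le z\le\sqrt3,\\
f_a(z)&\le e^{-3/2}+\tfrac12<e^{-1/6}-0.1\le f_a(ay_0)-0.1&&\text{for }z\ge\sqrt3.
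\end{aligned}$$
Consequently $f''\le-c$ on $[-y_0,y_0]$, $f'(y_0)<0$, and
$$f(y_0)-f(y)\ge c\min(y-y_0,1)\quad\text{for }y\ge y_0.$$
The reflected statements hold on the negative axis. This proves uniqueness, $|b|<y_0$ and (S3).

Let $\hat f$ be the kernel estimate based on the $X_i$. At each frequency, the empirical characteristic function has mean absolute error at most $m^{-1/2}$. Fourier inversion, as in [11] and [2], therefore gives
$$\mathbb E\|\hat f-\mathbb E\hat f\|_\infty\le C/(h\sqrt m).$$
Since $|f''|\le\kappa^3$, we also have $\|\mathbb E\hat f-f\|_\infty\le Ch^2$. By (e),
$$f(b)-f(\hat b)\le2\|\hat f-f\|_\infty=o_{\mathbb P}(1/\log m),$$
and (S3) gives the claimed rate.

For the median, $(1-\gamma)\Phi(|b|)\le1/2$ and $\gamma\le1/3$ imply $|b|<1$. On $[-2,2]$, we have $f\ge\frac23\phi(2\kappa)$. Chebyshev's inequality for the empirical distribution function then gives $\hat b-b=O_{\mathbb P}(m^{-1/2})$ uniformly. ∎

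### Proof of Lemma S3

The claim is trivial if $b=0$. By reflection, assume $b>0$. Define
$$\begin{aligned}
\psi_0(x)&=xg(x),&\psi(x)&=\mathbb E\{w^2\psi_0(wx)\},&v_0&=\sqrt3&&\text{for the mode},\\
\psi_0(x)&=D(x),&\psi(x)&=\mathbb E\psi_0(wx),&v_0&=1&&\text{for the median}.
\end{aligned}$$
In both cases $\psi$ is odd and bounded, and $\kappa\le v_0\tau$. The equation $f'(b)=0$, or $\mathbb P(X\le b)=1/2$, says that $\mathbb E\psi(\mu-b)=0$. With $r(x)=\psi(x)/\psi(b)$, this becomes
$$\mathbb E\{r(\mu-b)\mid\mu\ne0\}=k.\tag{S7}$$

Put $v=a/\tau\le v_0$ and $B=A_t(vb)$. We first show that
$$r(x)\le\frac{\psi_0(x)}{\psi_0(b)}\le\frac{D(vx)}{D(vb)}\le\frac{A_t(vx)}B\qquad\text{for }x\ge b.\tag{S8}$$
The function $y\psi_0'(y)/\psi_0(y)$ equals $1-y^2$ for the mode and $1/H(y)$ for the median. Both decrease on $y>0$. Hence $\psi_0(wx)/\psi_0(wb)\le\psi_0(x)/\psi_0(b)$ for $w\ge1$, which gives the first inequality.

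For the second, the derivative of $\log D(vy)$ with respect to $\log y$ is $1/H(vy)$. If $v\le1$, it is at least $1/H(y)$. Since $(2j+1)!!\ge3^j$, (S6) gives $1/H(z)\ge1-z^2/3$ for all $z>0$. Thus $1/H(vy)\ge1-y^2$ if $v\le\sqrt3$. Integration from $b$ to $x$ proves the second inequality for both centers. The third is Lemma S1.

Next we show that, for every real $x$,
$$L_t(vx)\ge\cosh(kB)+B\sinh(kB)\{r(x)-k\}.\tag{S9}$$
For $x\ge b$, (S8) gives $L_t(vx)\ge\cosh\{Br(x)\}$, and (S9) follows from the convexity of $\cosh$.

For $x<b$, we have $r(x)\le1$. Indeed, $\psi\le0$ on the negative axis and $\psi$ increases on $[0,b]$. For the mode, the latter uses $\kappa b<1$ from Lemma S2. Since $k\ge2$, we have $r(x)-k\le-k/2$. The right side of (S9) is therefore at most
$$\cosh(kB)-\tfrac12kB\sinh(kB)\le1\le L_t(vx),$$
where we used $\cosh z-1=\tanh(z/2)\sinh z$.

Averaging (S9) and using (S7) gives
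$$\mathbb E[L_t\{v(\mu-b)\}\mid\mu\ne0]\ge\cosh(kB).$$
Finally, $L_t(ax)\ge L_t(vx)$, and $B\ge A_t(ab)/\tau$ because $A_t(y)/y$ is nonincreasing. ∎

### Proof of Lemma S4

Given $(\mu,w)$, the statistic $(X-b)^2/S^2$ has a noncentral $F_{1,\nu}$ law. By the Poisson mixture representation, its density ratio to the central law at $x$ is a power series in $x/(x+\nu)$ with nonnegative coefficients. The p-value density is therefore nonincreasing. Hence $F$ is concave, which proves the first assertion.

If $\gamma=0$, then $b=0$ and (S4) holds with $\lambda=0$. Otherwise, define
$$J(y)=(1-\gamma)y+\gamma\cosh\{(k/\tau)\operatorname{arcosh}y\},\qquad y\ge1.$$
This function is convex, because $\sinh(kz/\tau)/\sinh z$ increases in $z>0$. By (1) and (2), the point $y_*=\cosh(\tau\gamma\theta)$ satisfies $J(y_*)=1/q$ and $(1-\gamma)y_*=\Psi/q$. Put $\lambda=(1-\gamma)/J'(y_*)\in(0,1]$. The tangent inequality at $y_*$ reads
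$$(1-\gamma)y\le\lambda J(y)+(\Psi-\lambda)/q.\tag{S10}$$

Let $P_\nu(t_u)=u$. Condition on $(w,S)$, which is independent of $(\mu,Z)$, and put $t=t_uwS$. The conditional probability of $\{p\le u,\mu=0\}$ is $(1-\gamma)Q_t(0)L_t(wb)$. By Lemma S3, that of $\{p\le u\}$ is at least $Q_t(0)J\{L_t(wb)\}$. Apply (S10) with $y=L_t(wb)$, multiply by $Q_t(0)$, and average. Since $\mathbb EQ_t(0)=u$, this proves (S4).

For the last assertion we use the usual leave-one-out argument [12]. Let $R^\circ$ be the number of BH rejections for the $p_i$. Let $R'$ be this number after $p_1$ is replaced by zero. The event that hypothesis 1 is rejected and $R^\circ=r$ equals $\{p_1\le qr/m,\ R'=r\}$. Also, $R'$ is independent of $(p_1,\mu_1)$. By exchangeability, the FDR of this procedure equals
$$\sum_{r=1}^m\frac mrF_0(qr/m)\,\mathbb P(R'=r).$$
The same sum with $F$ in place of $F_0$ equals $\mathbb P(R^\circ>0)$. By (S4), the FDR is at most $\lambda\mathbb P(R^\circ>0)+\Psi-\lambda\le\Psi$. ∎

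### Proof of Lemma S5

We follow the threshold argument of [13]. By (S1) and $\chi^2_\nu/\nu\to1$, the differences $T_i-w_i(X_i-b)$ tend to zero in probability, with probability bounds that do not depend on $i$. By the law of large numbers, the empirical distribution function $\hat F$ of the $\hat p_i$ satisfies
$$\hat F(u)\to F_\infty(u)=\mathbb EQ_t\{w(\mu-b)\}\quad\text{at }u=Q_t(0).$$
The contribution of the null taxa converges to $(1-\gamma)\mathbb EQ_t(wb)$. Both convergences hold uniformly in probability, since the functions are monotone and the limits are continuous.

As $\mu$ is not constant, Lemma S1 shows that $F_\infty(u)/u$ decreases strictly from $\infty$ to $1$. The BH threshold $qR/m=\max\{u:\hat F(u)\ge u/q\}$ therefore converges to $Q_{t^*}(0)>0$. Hence $V/R$ converges in probability to the stated limit, and bounded convergence completes the proof. ∎

### Proof of the upper bound in Theorem 1

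Take any sequence of admissible models with $m\to\infty$, allowing $n$ and $\gamma$ to vary. It suffices to find a subsequence along which $\limsup(\mathrm{FDR}-\Psi)\le0$. We use the notation of Lemma S4.

*Step 1: comparison with the population center.* The absolute moments of order $5/2$ of the t distributions are bounded over $\nu\ge3$. Thus $t_u\le Cm^{2/5}$ for $u\ge q/m$. By (S1) and Lemma S2, there is a nonrandom $\delta=o\{(\log m)^{-1/2}\}$ such that
$$|\hat b-b|+Cm^{2/5}\Delta\le\delta$$
with probability tending to one. We work on this event.

For all $i$ and $u\in[q/m,q]$, both $\mathbb I(\hat p_i\le u)$ and $\mathbb I(p_i\le u)$ lie between
$$I_i^-(u)=\mathbb I(|X_i-b|\ge t_uS_i+\delta)\quad\text{and}\quad I_i^+(u)=\mathbb I(|X_i-b|\ge t_uS_i-\delta).$$
Let $N^\pm(u)=\sum_iI_i^\pm(u)$ and $N_0^+(u)=\sum_iI_i^+(u)\mathbb I(\mu_i=0)$. Unconditionally, these counts are binomial.

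Put $x_m=1+2\sqrt{\log m}$. For large $m$ and every real $a$,
$$\mathbb P(|Z-a|\le\kappa\delta)\le2\kappa\delta(1+x_m)e^{\kappa\delta x_m}\bar\Phi(a)+m^{-2}.$$
For $0\le a\le x_m$, this follows from $\phi(a+z)\le\phi(a)e^{a|z|}$ and $\phi(a)\le(1+x_m)\bar\Phi(a)$. For $a<0$, use $\phi\le1/2\le\bar\Phi(a)$. For $a>x_m$, use $\bar\Phi(x_m-1)\le m^{-2}$.

Apply this bound to both tails, conditionally on $(\mu,w,S)$. Since $F(u)\ge u\ge q/m$, there is a sequence $\xi_m\to0$ with
$$\mathbb E\{N^+(u)-N^-(u)\}\le\xi_m\,mF(u)\qquad\text{for }u\in[q/m,q].\tag{S11}$$

*Step 2: many rejections.* Fix $\epsilon\in(0,1/4)$ and an integer $r_1\ge1$. Consider the grid
$$u_j=\min\{q,(1+\epsilon)^jqr_1/m\},\qquad j=0,1,\dots,$$
stopped when it reaches $q$. We have $\sum_j\{mF(u_j)\}^{-1}\le C/(\epsilon r_1)$. By Chebyshev's inequality and (S11), outside an event of probability at most $C/(\epsilon^3r_1)+o(1)$, all $j$ satisfy
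$$N^-(u_j)\ge(1-2\epsilon)mF(u_j),\qquad N_0^+(u_j)\le mF_0(u_j)+2\epsilon mF(u_j).$$

Suppose also that $R\ge r_1$, and choose $j$ with $u_j\le qR/m\le u_{j+1}$. Then $R\ge N^-(u_j)$. Since $F(u)/u$ is nonincreasing,
$$mF(u_{j+1})\le\frac{1+\epsilon}{1-2\epsilon}R,\qquad R\le\frac{mu_{j+1}}q\le(1+\epsilon)R.$$
Using (S4) and $\lambda,\Psi\in[0,1]$, we obtain
$$V\le N_0^+(u_{j+1})\le(\lambda+2\epsilon)mF(u_{j+1})+(\Psi-\lambda)\frac{mu_{j+1}}q\le(\Psi+C\epsilon)R.$$
Let $m\to\infty$, then $r_1\to\infty$, and then $\epsilon\to0$. It follows that $\limsup(\mathrm{FDR}-\Psi)\le0$ whenever $R\to\infty$ in probability.

*Step 3: a dichotomy.* Pass to a subsequence along which
$$mF(qr/m)/r\to a_r\in[q,\infty]\quad\text{for every integer }r\ge1.$$

First suppose that $a_r\ge1$ for all $r$. Fix $r_1<r_2$. The indicators $I_i^-(qr/m)$ increase in $r$. By (S11), their means are at least $(1-o(1))r/m$ for $r\le r_2$. A quantile coupling shows that the counts $N^-(qr/m)$ jointly dominate the counts of $m$ independent uniform variables in $[0,(1-o(1))r/m]$. The latter converge in law to the values $\Pi(r)$ of a unit-rate Poisson process. Thus
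$$\liminf\mathbb P(R\ge r_1)\ge\mathbb P\{\Pi(r)\ge r\text{ for some integer }r\in[r_1,r_2]\}.$$
The nondegenerate mean-zero random walk $\Pi(r)-r$ is nonnegative infinitely often, almost surely. Letting $r_2\to\infty$ shows that $R\to\infty$ in probability, so Step 2 applies.

Now suppose that $a_{r_0}<1$ for some $r_0$, and choose $\vartheta\in(a_{r_0},1)$. By (S11) and the monotonicity of $F(u)/u$, for large $m$ we have $\mathbb EN^+(qr/m)\le\vartheta r$ for all $r_0\le r\le m$. The Chernoff bound gives
$$\mathbb P\{N^+(qr/m)\ge r\}\le(\vartheta e^{1-\vartheta})^r.$$
Fix $r_1\ge r_0$. Outside an event of probability at most $\sum_{r>r_1}(\vartheta e^{1-\vartheta})^r+o(1)$, BH makes at most $r_1$ rejections for both $(\hat p_i)$ and $(p_i)$.

By (S11), the probability that $N^+(qr/m)\ne N^-(qr/m)$ for some $r\le r_1$ is at most $\xi_mr_1^2\to0$. Since $r_1$ is arbitrary, the two procedures have the same rejection set with probability tending to one. Lemma S4 now gives $\limsup(\mathrm{FDR}-\Psi)\le0$. ∎

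### Proof of Theorem 2 and of the limit in Theorem 1

Take $w=1$. Let $\mu=\epsilon>0$ with probability $\gamma$, and $\mu=0$ otherwise. Let $b_\epsilon$ be the limit of $\hat b$. We first check that $b_\epsilon/\epsilon\to\gamma$ as $\epsilon\to0$.

For the mode or the median, the centering equation is $k\psi_0(b_\epsilon)=\psi_0(\epsilon-b_\epsilon)$. It forces $0<b_\epsilon<\epsilon$, and $\psi_0(y)\sim y$ gives the claim. For a regular center, note that $\mu-\gamma\epsilon$ has mean zero. Taylor's formula and $\int|\phi''|<\infty$ show that the law of $X-\gamma\epsilon$ is within $O(\epsilon^2)$ of $N(0,1)$ in total variation. Hence $b_\epsilon=\gamma\epsilon+O(\epsilon^2)$.

By (S2), for every fixed $x>0$,
$$\mathbb EL_{x/\epsilon}(\mu-b_\epsilon)\to(1-\gamma)\cosh(\gamma x)+\gamma\cosh\{(1-\gamma)x\}.$$
Both sides increase strictly in $x$. The threshold in Lemma S5 therefore satisfies $\epsilon t^*\to\theta$, where $\theta$ solves (1) with $\tau=1$. Applying (S2) again,
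$$\lim_{\epsilon\to0}\ \lim_{m,n\to\infty}\mathrm{FDR}=\lim_{\epsilon\to0}q(1-\gamma)L_{t^*}(b_\epsilon)=\Psi_1(q,\gamma).$$
Every $\epsilon$ gives an admissible model, so both lower bounds follow. ∎

### Proof of Corollary 1

Fix $r\ge1$, and define $a>0$ by $\cosh a=r/(1-\gamma)=r(1+1/k)$. Since $J$ is increasing,
$$\Psi_\tau(q,\gamma)\le rq\iff r+\gamma\cosh(ka/\tau)\ge1/q.\tag{S12}$$
Taking $r=1$ gives (3). In that case $ka\sim\sqrt{2/\gamma}$ as $\gamma\to0$. The logarithm of the left side of (3) is thus asymptotic to $\tau^{-1}\sqrt{2/\gamma}$, so (3) holds for small $\gamma$.

Let $\tau=1$ and $k\ge2$. For any fixed $r\ge1$, we have
$$\gamma\le1-1/\cosh a=\tanh a\tanh(a/2).$$
It follows that
$$\frac{d(ka)}{dk}=a-\gamma\coth a\ge a-\tanh(a/2)>\tanh(a/2),$$
and hence
$$\frac d{dk}\log\{\gamma\cosh(ka)\}>\tanh a\tanh(a/2)-\gamma\ge0.$$
Thus $\gamma\cosh(ka)$ decreases strictly in $\gamma$. Since (S12) holds for every $r\ge1$, the function $\max(q,\Psi_1)$ is nondecreasing in $\gamma$.

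For $r=1$, the left side of (3) decreases from $\infty$ to $13/6$ on $(0,1/3]$. This defines $\gamma^*(q)$ for $q<6/13$, and $\log(1/q)\sim\sqrt{2/\gamma^*(q)}$ as $q\to0$. ∎

### Proof of Theorem 3

For (i), equation (1) gives $(1-\gamma)\theta\le\log\{2/(q\gamma)\}$. Since $\tau\le\kappa$, we have $\tau\gamma\theta\to0$ and hence $\Psi_\tau(q,\gamma)\to q$. Also $\gamma\le1/(1+2\tau)$ for small $\gamma$, so Theorem 1 applies.

For (ii), put $\ell=\log(1/\gamma)$, so that $\kappa=8\sqrt\ell/\gamma$. Let $\mu=1$ with probability $\gamma$, and $\mu=0$ otherwise. Independently, let $w=\kappa$ with probability $\gamma^4$, and $w=1$ otherwise. We claim that, for small $\gamma$, $\hat b$ converges in probability to some $b\in[\gamma/2,\gamma]$.

For the median, the centering equation gives
$$(1-\gamma)D(b)=\gamma D(1-b)+O(\gamma^4).$$
Thus $b/\gamma\to D(1)\in(1/2,1)$. The sample median is consistent because $f>0$.

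For the mode, write $f=(1-\gamma^4)f^{(1)}+\gamma^4f^{(\kappa)}$ according to the value of $w$. Lemma S2 applies to $f^{(1)}$ with $\tau=1$. Its mode $b_1$ satisfies $|b_1|<1/3$ and $k\psi_0(b_1)=\psi_0(1-b_1)$, so $b_1/\gamma\to e^{-1/2}$. Moreover,
$$\gamma^4\|f^{(\kappa)}\|_\infty\le\gamma^4\kappa=o(\gamma^2),\qquad\gamma^4\|(f^{(\kappa)})''\|_\infty\le\gamma^4\kappa^3\to0.$$
The first bound and (S3) show that every global maximizer of $f$ is $b_1+o(\gamma)$. The second bound and the proof of Lemma S2 show that $f$ is strictly concave on $[-1/3,1/3]$. The maximizer is therefore unique. Since $f$ is continuous and vanishes at infinity, uniform convergence of $\hat f$ proves the claim.

We now have $\kappa b\ge4\sqrt\ell$. For small $\gamma$ and $t\le3\sqrt\ell$, the precise null taxa alone give
$$\mathbb EQ_t\{w(\mu-b)\}\ge(1-\gamma)\gamma^4\Phi(\sqrt\ell)\ge\gamma^4/2.$$
On the other hand, $Q_{3\sqrt\ell}(0)\le\gamma^{9/2}$. For small $\gamma$, the threshold in Lemma S5 therefore satisfies $t^*<3\sqrt\ell$ and $Q_{t^*}(0)\ge q\gamma^4/2$. By Lemma S5 and (S2),
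$$\begin{aligned}
1-\lim_{m,n\to\infty}\mathrm{FDR}&=q\gamma\,\mathbb EL_{t^*}\{w(1-b)\}\\
&\le q\gamma\left\{L_{t^*}(1)+\frac{\gamma^4}{Q_{t^*}(0)}\right\}\le q\gamma\cosh\sqrt{1+9\ell}+2\gamma.
\end{aligned}$$
The right side tends to zero as $\gamma\to0$. ∎
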